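\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fw}{{\rm fw}}
\newcommand{\bw}{{\rm bw}}
\newcommand{\sG}{\mathsf G}
\newcommand{\sD}{\mathsf D}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\Out}{\operatorname{Out}}

\title{How Much Does Rounding Feed Back?\\
A Short Proof of the Scaling Law for SGD\\ with Stochastic Rounding}
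\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding (SR) keeps an SGD update unbiased, but each rounding error
enlarges the variance of the errors that follow. Wang and Mahoney determined the
resulting prediction risk, up to constants, for power-law random features with
general learning-rate and precision schedules. We give a short, self-contained
proof of their theorem. Backward-rounding noise has the shape of the diagonal of
the feature covariance, and a matrix has the same trace as its diagonal. One
telescoping sum therefore bounds the feedback of both sampling noise and rounding
noise. A classical long-jump argument sums all orders of this feedback, and a
scalar Gr\"onwall inequality controls the parameter norm. The proof needs no
construction of small thresholds. It also covers arbitrary averaging weights,
removes the lower bound on training time, and requires two of the three feedback
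quantities only to be bounded.
\end{abstract}

\section{Introduction}\label{sec:intro}

Low-precision arithmetic makes training cheaper, and stochastic rounding (SR) is a
standard way to use it without biasing the updates \citep{gupta2015,zhang2017}.
Its cost is extra variance. This variance depends on the current residual and
parameters, which already contain all earlier rounding errors.

\citet{wang2026} quantify this cost for linear regression on power-law random
features. Their main theorem gives matching upper and lower bounds for the
exact-arithmetic risk and for the risk added by SR, while the learning rate and the
forward and backward precisions vary during training. Most of their proof concerns
the feedback between errors. It establishes composition inequalities for three
kernels, runs an induction on a system of four operators, and proves a second set
of composition inequalities for the output. Each composition loses a constant, so
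a chain of auxiliary constants is built to decide how small the learning rate and
the feedback must be. We know of no other proof. This note asks:
\begin{center}
\emph{What is really needed to control the feedback of rounding errors?}
\end{center}

Two properties of the kernels do most of the work: their total mass is at most
$1/4$, and they decay like a power of the elapsed time. Such hypotheses are familiar
from Kesten's lemma in renewal theory \citep{athreya1972}, a version of which
\citet{paquette2024} apply to SGD in exact arithmetic.

\paragraph{Summary of main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \textbf{A short feedback argument} (Appendix~\ref{app:schedules}).
One lemma on products of kernels replaces both sets of composition inequalities.
It expresses the SR-induced risk through a single unknown sequence, the mean
squared norm of the parameters.
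\item \textbf{Lighter probabilistic input} (Appendix~\ref{app:geometry}).
One small-ball estimate gives all the rounding moments. An $\ell^4$ bound on single
eigenvectors replaces the joint moments of pairs of Haar columns.
\item \textbf{A stronger statement} (Section~\ref{sec:law}).
The thresholds become the numbers $1/4$ and $1/128$. We check that the original
hypotheses, with the thresholds constructed there, imply ours.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and lists the steps we borrow.
Appendices~\ref{app:geometry}--\ref{app:proof} contain the whole proof, which cites
no result of \citet{wang2026}.

\section{Model setup}\label{sec:setup}

The model is that of \citet{wang2026}, with more general output weights.

\paragraph{Data and sketch.}
A sample consists of $x\sim N(0,\Sigma)$ in $\R^d$ and $y=x^\top\theta_*+\epsilon$,
where $\epsilon\sim N(0,\sigma^2)$ with $\sigma^2>0$ fixed, and
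$\theta_*\sim N(0,C_\theta)$. The matrices $\Sigma=\diag(\lambda_j)$ and
$C_\theta=\diag(\vartheta_j)$ satisfy
\begin{equation}\label{eq:model}
 \lambda_j\asymp j^{-a},\qquad \lambda_j\vartheta_j\asymp j^{-b},\qquad
 1<b<a,\qquad d=\lceil c_dM\rceil,\quad c_d>1,
\end{equation}
with constants independent of the width $M$. The features are $z=Sx$, where
$S\in\R^{M\times d}$ has i.i.d.\ $N(0,1/M)$ entries, and $S,\theta_*,x,\epsilon$ are
independent. Put $\alpha=1/a$ and
\[
 G=S\Sigma S^\top,\qquad D=\diag(G_{11},\dots,G_{MM}),\qquad \theta_G=\tr G=\tr D .
\]
The eigenvalues of $G$ are $g_1\ge\dots\ge g_M$.

\paragraph{Rounding.}
For an integer $p\ge0$, the grid consists of $0$ and the numbers
$\pm2^e(1+k2^{-p})$ with $e,k\in\mathbb Z$ and $0\le k<2^p$. A \emph{cell} is the
interval between consecutive grid points. SR sends a point $x$ of the cell
$[x_-,x_+]$ to a random endpoint with mean $x$. Its variance is
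\begin{equation}\label{eq:cell}
 \nu_p(x)=(x-x_-)(x_+-x)\le\tfrac14q_px^2,\qquad q_p=4^{-p}.
\end{equation}
Exact arithmetic is $p=\infty$, with $q_\infty=0$ and $\nu_\infty=0$. Coordinates of a
vector are rounded independently.

\paragraph{Training.}
Step $u$ draws $B$ fresh samples. For each it forms two independent roundings
$z^\fw,z^\bw$ of $z$, at precisions $p_{\fw,u},p_{\bw,u}$. From $v_0=0$, the updates are
\begin{equation}\label{eq:sgd}
 v_{u+1}=v_u-\frac{\eta_u}{B}\sum_{\text{batch }u}z^\bw\,(v_u^\top z^\fw-y),
 \qquad 0\le u<T .
\end{equation}
All schedules are deterministic. We abbreviate
\[
 f_u=q_{p_{\fw,u}},\quad \beta_u=q_{p_{\bw,u}},\quad h_u=\frac{\eta_u^2}{B},\quad
 \tau_t=\sum_{u<t}\eta_u,\quad P_{u\to t}=\prod_{u\le v<t}(I-\eta_vG),
\]
and $P_t=P_{0\to t}$. Thus $f_u,\beta_u\in[0,1]$. Set $f_T=\beta_T=0$.

\paragraph{Outputs and risks.}
The output is $v^{\rm out}=\sum_{t=1}^T\mu_tv_t$, for deterministic $\mu_t\ge0$ that
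sum to one. The last iterate has $\mu_T=1$, and the uniform average has $\mu_t=1/T$.
Expectations are conditional on $S$, and $\|v\|_A^2=v^\top Av$. Define
\[
 \mathcal E(v)=\tfrac12\|S^\top v-\theta_*\|_\Sigma^2,\qquad
 \mathscr R=\E\,\mathcal E(v^{\rm out}),\qquad \Delta=\mathscr R-\mathscr R_0,
\]
where $\mathscr R_0$ is the same risk for the exact-arithmetic iterates $v_t^0$. Their
mean squared residual and mean squared norm are
\[
 R_t=\sigma^2+2\,\E\,\mathcal E(v_t^0),\qquad U_t=\E\|v_t^0\|_D^2 .
\]

\section{The scaling law}\label{sec:law}

We state the theorem, check that it contains the original one, and outline the proof.

\subsection{Main result for general schedules and outputs}

The law is written with the following scalars, where $r=1,2$:
\begin{align}
 K_r(u)&=\sum_{m,n>u}\mu_m\mu_n[1+\tau_m+\tau_n-2\tau_{u+1}]^{\alpha-r},\notag\\
 \widehat B&=\frac12\sum_{m,n}\mu_m\mu_n(1+\tau_m+\tau_n)^{-(b-1)/a},\qquad
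 \widehat V=\frac{\sigma^2}2\sum_{u<T}h_uK_2(u),\notag\\
 \widehat U_t&=\frac{\tau_t^2}{(1+\tau_t)^{(a+b-1)/a}}
   +\sigma^2\sum_{u<t}h_u[1+2(\tau_t-\tau_{u+1})]^{\alpha-1},\label{eq:Uhat}\\
 \widehat N&=\frac12\sum_{u<T}h_u\Big[\frac{f_u\widehat U_u}{M}K_2(u)
   +\Big(\frac{\sigma^2\beta_u}{M}+\frac{f_u\beta_u\widehat U_u}{M^2}\Big)K_1(u)\Big]
   \notag\\
 &\quad+\frac12\sum_{u<v<T}h_uh_v\Big[\frac{\sigma^2\beta_uf_v}{M}K_2(v)
   +\frac{f_u\beta_v\widehat U_u}{M^2}[1+2(\tau_v-\tau_{u+1})]^{\alpha-2}K_1(v)\Big].
   \label{eq:Nhat}
\end{align}
For the last iterate and the uniform average, these are the quantities of
\citet[Section~3.1]{wang2026}. Fix any $c_0\in(0,1)$ and any $\Lambda<\infty$.

\begin{assumption}[Admissible schedules]\label{as:main}
The learning rates satisfy
\begin{equation}\label{eq:rates}
 \tau_T\le M^a,\qquad 0\le\eta_ug_1\le c_0,\qquad \eta_u\theta_G/B\le\tfrac14 .
\end{equation}
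With $\max\varnothing=0$, the three feedback quantities satisfy
\begin{gather*}
 \Gamma_{\rm stab}=\frac1M\sum_{u<T}h_uf_u\beta_u\le\Lambda,\qquad
 \Gamma_{b\to f}=\max_{t<T}\frac{\theta_G^2f_t}{M}\sum_{u<t}h_u\beta_u\le\frac1{128},\\
 \Gamma_{f\to b}=\max_{t<T:\,\beta_t>0}
 \frac{\sum_{u<t}h_uf_uU_u\tr(G^2P_{u+1\to t}^2)}{\theta_GR_t+f_tU_t}\le\Lambda .
\end{gather*}
\end{assumption}

\begin{theorem}[Scaling law for SGD with SR]\label{thm:main}
There is $c>0$ such that, for all large $M$, the following holds on an event for
$S$ of probability at least $1-e^{-c\sqrt M}$. For all $T$, $B$, output weights and
schedules satisfying Assumption~\ref{as:main},
\[
 \mathscr R_0\asymp M^{1-b}+\widehat B+\widehat V,\qquad \Delta\asymp\widehat N .
\]
The implied constants depend only on the constants in \eqref{eq:model} and on
$\sigma^2$, $c_0$ and $\Lambda$.
\end{theorem}

\subsection{Special case: the theorem of Wang and Mahoney}

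The original theorem has the same conclusion for two choices of $\mu$. It allows a
failure probability $6e^{-cM}+O_k(M^{-k})$ for each fixed $k$, which exceeds ours for
large $M$. Its hypotheses are the first two conditions in \eqref{eq:rates}, together
with
\[
 \tau_T\ge\tau_*^{\rm sch},\qquad \eta_u/B\le\rho_{\rm sch},\qquad
 \Gamma_{\rm stab},\ \Gamma_{f\to b},\ \Gamma_\times\le\kappa_{\rm sch}.
\]
Here $\Gamma_{\rm stab}$ and $\Gamma_{f\to b}$ are as above (their $U_t$ is ours times
$M/\theta_G$), and
\[
 \Gamma_\times=\max_{t<T}\frac{f_t\sum_{u<t}h_u\beta_uR_u}{M(s+\tau_T^{-(b-1)/a})},
 \qquad s=\sigma^2+2\,\E\min_v\mathcal E(v).
\]
Since $\sigma^2\le s\le R_u$ and $\tau_*^{\rm sch}\ge1$, we have
$\Gamma_{b\to f}\le\theta_G^2(1+\sigma^{-2})\Gamma_\times$. On our event
$\theta_G\asymp1$, so Assumption~\ref{as:main} follows once $\rho_{\rm sch}$ and
$\kappa_{\rm sch}$ are small constants.

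The particular thresholds defined in Appendices~C.2, C.4 and C.6 of \citet{wang2026}
are small enough. They are computed from constants $\Theta\ge1$ and $C_g$ chosen so
that the sketch satisfies $\theta_G\le\Theta$ and $g_j\le C_gj^{-a}$. In their
notation, the defining formulas give $\rho_{\rm sch}\le1/(4\Theta)$ and
\[
 \kappa_{\rm sch}^{-1}\ge2C_8\ge\tfrac32C_U^{\rm fb}C_K,\quad
 C_U^{\rm fb}\ge2(1+\sigma^{-2}),\quad C_K\ge16C_P^2,\quad
 C_P\ge\tfrac{2a}{a-1}C_g\ge2\theta_G .
\]
Hence $\eta_u\theta_G/B\le1/4$ and $\Gamma_{b\to f}\le1/192$, and
Assumption~\ref{as:main} holds with $\Lambda=\kappa_{\rm sch}$.

\subsection{Why the feedback is bounded}

Let $x_t$ and $y_t$ be the amounts by which rounding increases $R_t$ and $U_t$.
Forward rounding injects noise of shape $G$ and intensity $F=f(U+y)$. Backward
rounding injects noise of shape $D$ and intensity $w=\beta(R+x+F)$. A second-moment
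computation gives
\[
 x\le\sG(2x+F)+\sD w,\qquad y\le\sD(2x+F)+\sC w,
\]
where $\sG$ and $\sD$ sum over the past against power-law kernels, and $\sC$ is a
cumulative sum. Because $\tr D=\tr G$, both $\sG$ and $\sD$ have mass at most $1/4$.
In a product of $n$ such kernels, one factor spans at least a fraction $1/n$ of the
elapsed time, and each other factor costs only its mass. The product is therefore
$O(n^34^{-n})$ times a single kernel. Summing over $n$ eliminates $x$, with no
condition on the precisions. The feedback conditions are needed only for what
remains, chiefly to show $U+y\asymp U+\sC\beta$. Table~\ref{tab:compare} matches these
steps with those they replace.

\begin{table}[ht]\centering\small
\caption{The two proofs. The middle column refers to the appendices of
\citet{wang2026}.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Task & Original proof & This proof\\
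\midrule
Rounding moments & Cell integration, binary scaling, Gaussian regression and a
 small-ball bound (B.2) & The small-ball bound alone (Lemma~\ref{lem:round})\\
Rounding coordinates & Mixed moments of pairs of Haar columns (B.3)
 & An $\ell^4$ bound and Cauchy--Schwarz (Lemma~\ref{lem:sketch})\\
Feedback & Composition inequalities and a four-operator induction (C.2, C.4)
 & One product bound and Gr\"onwall (Lemma~\ref{lem:jump},
 Proposition~\ref{prop:norm})\\
Output & Paired compositions and a remainder estimate (C.5)
 & A cutoff in time (Proposition~\ref{prop:resolve})\\
Thresholds & A chain of auxiliary constants (C.6) & $1/4$ and $1/128$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}

We reproved the scaling law for SGD with stochastic rounding under weaker hypotheses.
The proof separates two kinds of feedback. Feedback through the residual is controlled
by the learning-rate condition alone. Feedback through the parameter norm is the only
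reason to restrict the precisions. We have not optimized the constants, and our
dependence on $\Lambda$ is poor. Training beyond $\tau_T=M^a$ and vanishing label noise
remain outside the theorem.

\appendix

\section{Related work}\label{app:related}

This appendix places the proof among earlier analyses and records the origin of its
ingredients.

\paragraph{Quantized SGD.}
Independent rounding of two copies of the features goes back to \citet{zhang2017}.
\citet{zhang2026} prove scaling laws for averaged SGD with a constant learning rate
under other quantization models. The scaling law studied here and its feedback
quantities are due to \citet{wang2026}. We also keep, and reprove, several of their
preliminary steps: the small-ball argument in Lemma~\ref{lem:round}, the use of
rotation invariance and of interpolation with a right inverse in
Lemma~\ref{lem:sketch}, the second-moment computation in
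Proposition~\ref{prop:moments}, and the telescoping bound on $R_t$ in
Lemma~\ref{lem:exact}.

\paragraph{Volterra equations for SGD.}
Bounding a convolution power of a heavy-tailed kernel by its longest jump is
classical; see Kesten's lemma in \citet{athreya1972}. \citet{paquette2024} use a lemma
of this type for SGD with a constant learning rate, and \citet{ferbach2025} treat
nonincreasing rates. \citet{li2025} allow general small rates in a diffusion model of
SGD. \citet{zhao2026} expand a tail average into pairs of iterates and control the
feedback through a doubling constant of the kernel, for a small constant rate. These
works concern exact arithmetic. Lemma~\ref{lem:jump} adapts the long-jump argument to
mixed products of two kernels and to arbitrary discrete schedules.

\paragraph{Power-law sketches.}
Estimates of the spectrum and approximation error of a Gaussian sketch, obtained by
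separating its leading columns, appear in \citet{lin2024}; see also \citet{chen2026}.
The first two parts of Lemma~\ref{lem:sketch} follow this approach. The spectral sum
in Lemma~\ref{lem:sum} is standard in this literature.

\section{Rounding moments and sketch geometry}\label{app:geometry}

This appendix collects the estimates that do not involve the random iterates.
Lemma~\ref{lem:round} treats rounding, Lemma~\ref{lem:sketch} constructs the sketch
event, and Lemma~\ref{lem:sum} evaluates spectral sums.

\subsection{Notation and standard tools}

The constants $c,C>0$ and those implied by $\lesssim,\gtrsim,\asymp$ have the
dependence stated in Theorem~\ref{thm:main}. Symmetric matrices are compared in the
positive semidefinite order. Let $\omega=1-b/a\in(0,1)$ and
\[
 L=G^{-1}S\Sigma,\qquad v_*=L\theta_*,\qquad V=\E v_*v_*^\top=LC_\theta L^\top,\qquad
 \bar A=\E\,\mathcal E(v_*).
\]
The vector $v_*$ minimizes $\mathcal E$, and
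$\mathcal E(v)=\mathcal E(v_*)+\frac12\|v-v_*\|_G^2$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item The singular values of an $N\times n$ standard Gaussian matrix, $N\ge n$, are
within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$
\citep[Corollary~5.35]{vershynin2012}.
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$
with probability at most $e^{-t^2/2}$. A sum of $n$ independent indicators does so
with probability at most $e^{-2t^2/n}$ \citep[Theorems~5.6 and~2.8]{boucheron2013}.
\item If $A\succeq0$, then $HA^\omega H^\top\preceq\|H\|^{2-2\omega}(HAH^\top)^\omega$.
This is the inequality of \citet{hansen1980} for the operator monotone function
$t^\omega$ and the contraction $H/\|H\|$, padded with zeros if it is rectangular.
\end{enumerate}

\subsection{Gaussian rounding moments}

\begin{lemma}[Rounding moments]\label{lem:round}
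Let $X,Y$ be centered and jointly Gaussian, and put $\varsigma=\E X^2\,\E Y^2$. For all
precisions $p,p'$,
\[
 c\,q_p\varsigma\le\E[\nu_p(X)Y^2]\le q_p\varsigma,\qquad
 c\,q_pq_{p'}\varsigma\le\E[\nu_p(X)\nu_{p'}(Y)]\le q_pq_{p'}\varsigma .
\]
\end{lemma}
\begin{proof}
The upper bounds follow from \eqref{eq:cell} and $\E X^2Y^2\le3\varsigma$. For the
lower bounds we may assume $\varsigma>0$ and finite precisions. Let $s^2=\E X^2$. The
cell of a point $x>0$ has length at least $2^{-p}x/2$ and lies in $(0,2x]$. Call
$x\in(0,3s]$ bad if $x<s/100$, or if $x$ is in the first or last hundredth of its cell.
The bad set has length at most $(1+2\cdot6)s/100$. The density of $|X|$ is at most
$1/s$, and $\Pr(|X|>3s)\le1/9$. So with probability at least $3/4$, $|X|$ lies in
$(0,3s]$ and is not bad, and then $\nu_p(X)\ge10^{-9}q_ps^2$. This event and its
analogue for $Y$ hold together with probability at least $1/2$, which gives the second
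lower bound. The first follows from the case $p'=0$, since $Y^2\ge\nu_0(Y)$.
\end{proof}

\subsection{The sketch event and spectral sums}

\begin{lemma}[Sketch event]\label{lem:sketch}
For large $M$, with probability at least $1-e^{-c\sqrt M}$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $g_j\asymp j^{-a}$ for all $j\le M$, and hence $\theta_G\asymp1$;
\item $\bar A\asymp M^{1-b}$;
\item $V\asymp G^{-\omega}$;
\item $\tr D^2\le16\theta_G^2/M$, and $G$ has orthonormal eigenvectors
$\phi_1,\dots,\phi_M$ such that $D_j:=\phi_j^\top D\phi_j\asymp1/M$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the subscript $H$ denote restriction to the first $k=\lfloor M/4\rfloor$
coordinates of $\R^d$. By (F1), with probability at least $1-4e^{-cM}$ we have
$SS^\top\asymp I$ and $S_H^\top S_H\succeq I/16$. These two bounds imply (i)--(iii).

(i) The min--max principle and $\|S\|\lesssim1$ give $g_j\lesssim j^{-a}$. Next,
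$G\succeq S_H\Sigma_HS_H^\top$, and the nonzero eigenvalues of this matrix are those of
$\Sigma_H^{1/2}S_H^\top S_H\Sigma_H^{1/2}\succeq\Sigma_H/16$. This is the lower bound
for $j\le k$. For $j>k$, use $G\gtrsim M^{-a}SS^\top\gtrsim M^{-a}I$.

(ii) Given $\theta\in\R^d$, take $v=S_H(S_H^\top S_H)^{-1}\theta_H$. Then
$\|v\|\le4\|\theta\|$, and the first $k$ coordinates of $S^\top v-\theta$ vanish. By the
optimality of $L\theta$,
\begin{equation}\label{eq:approx}
 \|S^\top L\theta-\theta\|_\Sigma^2\le\|S^\top v-\theta\|_\Sigma^2
 \lesssim M^{-a}\|\theta\|^2 .
\end{equation}
Thus $\bar A\lesssim M^{-a}\tr C_\theta\asymp M^{1-b}$. Conversely, $2\bar A$ is the
mean squared distance from $\Sigma^{1/2}\theta_*$ to an $M$-dimensional subspace. This
vector has covariance $\gtrsim d^{-b}I$, so $\bar A\gtrsim(d-M)d^{-b}\asymp M^{1-b}$.

(iii) Since $\Sigma\gtrsim M^{-a}I$ and $SS^\top\gtrsim I$, \eqref{eq:approx} also gives
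$\|L\|\lesssim1$. We have $C_\theta\asymp\Sigma^{-\omega}$ and
$L\Sigma^{-1}L^\top=G^{-1}$. Hence (F3) gives $V\lesssim G^{-\omega}$, and likewise
$S\Sigma^\omega S^\top\lesssim G^\omega$. Because $LS^\top=I$, every $\psi\in\R^M$
satisfies
\[
 \|\psi\|_{G^{-\omega}}^2=\langle L^\top\psi,\,S^\top G^{-\omega}\psi\rangle
 \le\|L^\top\psi\|_{\Sigma^{-\omega}}\|S^\top G^{-\omega}\psi\|_{\Sigma^\omega}
 \lesssim\|\psi\|_V\|\psi\|_{G^{-\omega}} .
\]
This proves $V\gtrsim G^{-\omega}$.

(iv) A standard Gaussian $\xi\in\R^M$ has $\E\|\xi\|_4\le(3M)^{1/4}$. By (F1) and (F2),
$\|\xi\|_2\ge\frac34\sqrt M$ and $\|\xi\|_4\le\frac32M^{1/4}$, except with probability
$3e^{-c\sqrt M}$. If $O$ is an independent Haar orthogonal matrix, then $OGO^\top$ has
the law of $G$, and $O$ sends each unit eigenvector of $G$ to a vector distributed as
$\xi/\|\xi\|_2$. So, except with probability $3Me^{-c\sqrt M}$, $G$ has an orthonormal
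eigenbasis with $\|\phi_j\|_4^2\le4/\sqrt M$ for all $j$. As
$G_{ii}=\sum_jg_j\phi_{ji}^2$, the triangle and Cauchy--Schwarz inequalities give
\[
 \|D\|_F\le\sum_jg_j\|\phi_j\|_4^2\le\frac{4\theta_G}{\sqrt M},\qquad
 D_j\le\|D\|_F\|\phi_j\|_4^2\le\frac{16\theta_G}{M}.
\]
For the lower bound, fix $\varepsilon>0$ with $\Pr(\xi_1^2<\varepsilon)\le1/128$. By
(F2), the set $\mathcal I=\{i:MS_{i1}^2<\varepsilon\}$ has at most $M/64$ elements,
except with probability $e^{-cM}$. Then
$\sum_{i\in\mathcal I}\phi_{ji}^2\le|\mathcal I|^{1/2}\|\phi_j\|_4^2\le1/2$. Outside
$\mathcal I$ we have $G_{ii}\ge\lambda_1S_{i1}^2\ge\lambda_1\varepsilon/M$, so
$D_j\ge\lambda_1\varepsilon/(2M)$.
\end{proof}

From now on, fix a sketch in this event and assume \eqref{eq:rates}. In particular
$\eta_u\le c_0/g_1\lesssim1$.

\begin{lemma}[Spectral sums]\label{lem:sum}
Fix $r\in(\alpha,2]$. If $0\le\tau\le2M^a$ and
$e^{-Cg_j\tau}\le\psi_j\lesssim(1+g_j\tau)^{-2}$ for all $j$, then
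$\sum_jg_j^r\psi_j\asymp(1+\tau)^{\alpha-r}$.
\end{lemma}
\begin{proof}
Let $k=\min\{M,\lceil(1+\tau)^\alpha\rceil\}\asymp(1+\tau)^\alpha$. The $j$th term is
$\lesssim[g_j/(1+g_j\tau)]^r\lesssim\max(j,k)^{-ar}$. Since $ar>1$, the sum is
$\lesssim k^{1-ar}$. For $k/2\le j\le k$ we have $g_j\tau\lesssim1$, so each of these
terms is $\gtrsim k^{-ar}$.
\end{proof}

Let $\pi_j(u,t)$ be the eigenvalue of $P_{u\to t}$ on $\phi_j$. By \eqref{eq:rates},
\begin{equation}\label{eq:pi}
 e^{-g_j(\tau_t-\tau_u)/(1-c_0)}\le\pi_j(u,t)\le e^{-g_j(\tau_t-\tau_u)},
\end{equation}
so Lemma~\ref{lem:sum} applies to a product of two such eigenvalues. Put
$\delta(t,u)=1+\tau_t-\tau_u$. For $u<n\le m\le T$, the bound $\eta_u\lesssim1$ and the
lemma give
\begin{equation}\label{eq:profile}
\begin{gathered}
 1+\tau_m+\tau_n-2\tau_{u+1}\asymp\delta(m,u),\\
 \tr(GP_{u+1\to m}P_{u+1\to n}G)\asymp\delta(m,u)^{\alpha-2},\qquad
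 \tr(GP_{u+1\to m}P_{u+1\to n}D)\asymp\frac{\delta(m,u)^{\alpha-1}}{M}.
\end{gathered}
\end{equation}
Also $\pi_j(u,t)\gtrsim1$ for $j\ge M/2$, because $\tau_T\le M^a$. Keeping these
diagonal terms yields
\begin{equation}\label{eq:DD}
 \frac1M\lesssim\tr(DP_{u\to t}DP_{u\to t})
 =\sum_{i,j}(\phi_i^\top D\phi_j)^2\pi_i(u,t)\pi_j(u,t)\le\tr D^2\lesssim\frac1M .
\end{equation}

\section{Second moments under general schedules}\label{app:schedules}

This appendix analyzes the dynamics. Proposition~\ref{prop:moments} reduces them to two
scalar inequalities, and Lemmas~\ref{lem:mass} and~\ref{lem:jump} bound the kernels in
these inequalities. Lemma~\ref{lem:exact} treats exact arithmetic.
Propositions~\ref{prop:resolve} and~\ref{prop:norm} control the feedback through the
residual and through the parameter norm.

\subsection{Reduction to two scalar inequalities}

Sequences are indexed by $0,\dots,T$, and are multiplied and compared entrywise. Define
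\begin{gather*}
 X_t=\E v_tv_t^\top-\E v_t^0(v_t^0)^\top,\qquad x_t=\tr(GX_t),\qquad y_t=\tr(DX_t),\\
 F=f(U+y),\qquad w=\beta(R+x+F).
\end{gather*}
Let $N_u$ be the expected covariance of one summand in \eqref{eq:sgd}, given $\theta_*$
and the past. Let $N_u^0$ be its exact-arithmetic version, and put $Q_u=N_u-N_u^0$.

\begin{proposition}[Second moments]\label{prop:moments}
We have
\begin{equation}\label{eq:risk}
 \mathscr R=\bar A+\frac12\sum_{m,n}\mu_m\mu_n\Big[\tr(GP_mP_nV)
 +\sum_{u<\min(m,n)}h_u\tr(GP_{u+1\to m}P_{u+1\to n}N_u)\Big],
\end{equation}
and the same formula holds for $\mathscr R_0$ with $N_u^0$. Moreover
$R_uG\preceq N_u^0\preceq2R_uG$, and
\begin{equation}\label{eq:XQ}
 X_t=\sum_{u<t}h_uP_{u+1\to t}Q_uP_{u+1\to t}\succeq0,\qquad
 c\,\bar Q_u\preceq Q_u\preceq\bar Q_u:=(2x_u+F_u)G+w_uD .
\end{equation}
\end{proposition}
\begin{proof}
Condition on $\theta_*$ and the past, and put $e=v_u-v_*$ and $r=v_u^\top z-y$ for a
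fresh sample. Then $(z,r)$ is centered Gaussian, with $\E zr=Ge$ and
$\E r^2=\sigma^2+2\mathcal E(v_u)$. Hence $zr$ has covariance $(\E r^2)G+Gee^\top G$.
Given also the sample, its summand in \eqref{eq:sgd} has mean $zr$ and second moment
\begin{equation}\label{eq:onestep}
 \Big(zz^\top+\diag\big(\nu_{p_{\bw,u}}(z_i)\big)\Big)
 \Big(r^2+\sum_iv_{u,i}^2\,\nu_{p_{\fw,u}}(z_i)\Big).
\end{equation}
By induction all second moments are finite, and
\begin{equation}\label{eq:unroll}
 v_t=(I-P_t)v_*+\sum_{u<t}P_{u+1\to t}\zeta_u,\qquad \E\zeta_u\zeta_u^\top=h_uN_u .
\end{equation}
The $\zeta_u$ are martingale differences, so they are orthogonal to each other and to
$v_*$. This proves \eqref{eq:risk} and the formula for $X_t$. It also shows that
$C_t=\E(v_t-v_*)(v_t-v_*)^\top$ equals $C_t^0+X_t$, where $C_t^0$ is its
exact-arithmetic version. The unconditional mean of $r^2$ is therefore $R_u+x_u$.

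Expand \eqref{eq:onestep} and apply Lemma~\ref{lem:round} to the three terms that
contain $\nu$. For the term with $zz^\top$, take $Y=\psi^\top z$ with $\psi$ arbitrary.
The other two terms are diagonal. Since $f_u\E\|v_u\|_D^2=F_u$, averaging over
$\theta_*$ and the past gives
\[
 N_u=(R_u+x_u)G+GC_uG+E_u,\qquad c(F_uG+w_uD)\preceq E_u\preceq F_uG+w_uD .
\]
Thus $N_u^0=R_uG+GC_u^0G$ and $Q_u=x_uG+GX_uG+E_u$. For $A\succeq0$ we have
$0\preceq GAG\preceq\tr(GA)G$. Taking $A=C_u^0$ bounds $N_u^0$. Taking $A=X_u$ proves
the inequalities in \eqref{eq:XQ} by induction from $X_0=0$.
\end{proof}

For $H\in\{G,D\}$ and $u<t$, let $k_H(t,u)=\tr(GP_{u+1\to t}^2H)$. Define three
operators on sequences:
\[
 (\sG\xi)_t=\sum_{u<t}h_uk_G(t,u)\xi_u,\quad
 (\sD\xi)_t=\sum_{u<t}h_uk_D(t,u)\xi_u,\quad
 (\sC\xi)_t=\tr(D^2)\sum_{u<t}h_u\xi_u .
\]
They are strictly lower triangular matrices with nonnegative entries, and we compare
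them entrywise. Note that $\sD\le\sC$, since $k_D\le\tr(GD)=\tr D^2$. Tracing
\eqref{eq:XQ} against $G$ and $D$, and using \eqref{eq:DD} and $w\ge\sigma^2\beta$, gives
\begin{gather}
 x\le\sG(2x+F)+\sD w,\qquad y\le\sD(2x+F)+\sC w,\label{eq:upper}\\
 x\gtrsim\sG F,\qquad y\gtrsim Z:=\sC\beta .\label{eq:lower}
\end{gather}

\subsection{Kernel masses and one long jump}

\begin{lemma}[Kernel masses]\label{lem:mass}
For $H\in\{G,D\}$,
\[
 \sum_{u:\,u<t}h_uk_H(t,u)\le\frac14,\qquad \sum_{t:\,u<t<T}h_tk_H(t,u)\le\frac14 .
\]
Consequently $\sH1\le\frac14$ and $\sC\sH\le\frac14\sC$ for $\sH\in\{\sG,\sD\}$.
\end{lemma}
\begin{proof}
We have $k_H(t,u)\le\sum_j(\phi_j^\top H\phi_j)\,g_j\pi_j(u+1,t)$ and
$h_v\le\eta_v/(4\theta_G)$. For each $j$ the two sums telescope to at most one, because
\begin{align*}
 \eta_ug_j\pi_j(u+1,t)&=\pi_j(u+1,t)-\pi_j(u,t),\\
 \eta_tg_j\pi_j(u+1,t)&=\pi_j(u+1,t)-\pi_j(u+1,t+1).
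\end{align*}
Finally, $\sum_j\phi_j^\top H\phi_j=\tr H=\theta_G$ for both choices of $H$.
\end{proof}

Repeated feedback through the residual is described by the finite sums
\[
 \sG_*=\sum_{n\ge1}(2\sG)^{n-1}\sG,\qquad \sD_*=\sum_{n\ge1}(2\sG+\sD)^{n-1}\sD .
\]
Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:starmass}
 \sG_*1\le\sum_{n\ge1}2^{n-1}4^{-n}=\tfrac12,\qquad
 \sC\sD_*\le\sum_{n\ge1}3^{n-1}4^{-n}\,\sC=\sC .
\end{equation}
The next lemma shows that each sum is comparable to its first term.

\begin{lemma}[One long jump]\label{lem:jump}
$\sG_*\lesssim\sG$ and $\sD_*\lesssim\sD$.
\end{lemma}
\begin{proof}
Take $\sH_1,\dots,\sH_n\in\{\sG,\sD\}$, with kernels $k_1,\dots,k_n$, such that either
$\sH_n=\sD$ or all factors equal $\sG$. We claim that
\begin{equation}\label{eq:word}
 \sH_1\cdots\sH_n\le Cn^34^{-n}\,\sH_n,
\end{equation}
with $C$ independent of $n$. The lemma follows, since $\sum_nn^3(3/4)^n<\infty$.

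The $(t,u)$ entry of the product is
\[
 h_u\sum_{t=t_0>t_1>\dots>t_n=u}h_{t_1}\cdots h_{t_{n-1}}\prod_{l=1}^nk_l(t_{l-1},t_l).
\]
Every chain has a jump $i$ with $\delta(t_{i-1},t_i)\ge\delta(t,u)/n$. Fix $i$ and
consider the chains with this property. By \eqref{eq:profile}, they satisfy
$k_i(t_{i-1},t_i)\le Cn^2k_i(t,u)$. Use this bound on the $i$th factor, and drop the
constraints linking $t_{i-1}$ to $t_i$. Sum over $t_{i-1},\dots,t_1$, in this order,
with the first bound of Lemma~\ref{lem:mass}. Sum over $t_i,\dots,t_{n-1}$, in this
order, with the second. These chains contribute at most $Cn^24^{-n}h_uk_i(t,u)$.

If $\sH_i=\sH_n$, this is the bound we want. Otherwise $\sH_i=\sG$, $\sH_n=\sD$ and
$i<n$. In that case, replace the factor $1/4$ from the sum over $t_{n-1}$ by
\[
 \sum_{u<v<t}h_vk_D(v,u)\lesssim\delta(t,u)/M,
\]
which holds because $h_v\lesssim\eta_v$ and $k_D\lesssim1/M$. By \eqref{eq:profile},
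$k_G(t,u)\,\delta(t,u)/M\asymp k_D(t,u)$. So in both cases the contribution is at most
$Cn^24^{-n}h_uk_n(t,u)$. Summing over $i$ proves \eqref{eq:word}.
\end{proof}

\subsection{Exact-arithmetic moments}

\begin{lemma}[Residual and norm without rounding]\label{lem:exact}
For $0\le t\le T$,
\[
 R_t\asymp1,\qquad MU_t\asymp\widehat U_t\asymp\tau_t^2(1+\tau_t)^{-(a+b-1)/a}.
\]
In particular, $\bar U_t:=\max_{u\le t}U_u\asymp U_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:unroll}, $R_t\le\sigma^2+2\bar A+\tr(GV)+2(\sG R)_t=R_0+2(\sG R)_t$. Taking
the maximum over $t$ and using $\sG1\le1/4$ gives $\sigma^2\le R_t\le2R_0$. Here
$R_0=\sigma^2+\sum_j\lambda_j\vartheta_j\lesssim1$. It follows that $N_u^0\asymp G$.

By \eqref{eq:pi}, $1-\pi_j(0,t)\asymp g_j\tau_t/(1+g_j\tau_t)$. So \eqref{eq:unroll} and
Lemma~\ref{lem:sketch} give
\[
 U_t\asymp\tr\big(DG^{-\omega}(I-P_t)^2\big)+(\sD1)_t
 \asymp\frac{\tau_t^2}{M}\sum_j\frac{g_j^{2-\omega}}{(1+g_j\tau_t)^2}+(\sD1)_t .
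\]
By Lemma~\ref{lem:sum} and \eqref{eq:profile}, these two terms are comparable to the
two terms of \eqref{eq:Uhat} divided by $M$. For $u<t$ we have
$\eta_u\lesssim\min(1,\tau_t)$, so the second term of \eqref{eq:Uhat} is at most
\[
 \frac{C\tau_t}{1+\tau_t}\sum_{u<t}\eta_u\delta(t,u)^{\alpha-1}
 \le\frac{C\tau_t}{1+\tau_t}\int_0^{\tau_t}(1+s)^{\alpha-1}\,ds
 \lesssim\tau_t^2(1+\tau_t)^{\alpha-2}.
\]
The first term equals $\tau_t^2(1+\tau_t)^{\alpha-2+\omega}$. It dominates this bound
and is increasing in $\tau_t$.
\end{proof}

\subsection{Feedback through the residual}

For nonnegative sequences $\xi,\xi'$, define
\[
 \Out(\xi,\xi')=\sum_{u<T}h_u\Big[\xi_uK_2(u)+\frac{\xi_u'}{M}K_1(u)\Big].
\]
By \eqref{eq:profile}, this is the order of the contribution to \eqref{eq:risk} of noise
with covariance $\xi_uG+\xi_u'D$. The next proposition holds for arbitrary precision
schedules.

\begin{proposition}[SR-induced risk in terms of the parameter norm]\label{prop:resolve}
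Let $\widetilde w=\beta(R+F+\sG_*F)$. Then
\[
 \sC w\le2\,\sC\widetilde w,\qquad \Delta\asymp\Out\big(F,\ \beta(1+F+\sG F)\big).
\]
\end{proposition}
\begin{proof}
Put $\xi=\max(x-\sG_*F,0)$. Since $\beta\le1$, we have $w\le\widetilde w+\xi$. Subtract
the identity $\sG_*F=\sG(2\sG_*F+F)$ from the first inequality in \eqref{eq:upper}. This
gives $\xi\le(2\sG+\sD)\xi+\sD\widetilde w$, and iterating gives
$\xi\le\sD_*\widetilde w$. Therefore
\begin{equation}\label{eq:resolved}
 x\le\sG_*F+\sD_*\widetilde w,\qquad w\le\widetilde w+\sD_*\widetilde w .
\end{equation}
The first claim now follows from \eqref{eq:starmass}.

Proposition~\ref{prop:moments} gives $\Delta\asymp\Out(2x+F,w)$. The lower bound on
$\Delta$ follows from $x\gtrsim\sG F$ and $R\ge\sigma^2$. For the upper bound, let
$\chi_n$ be the operator that sets all entries with index at least $n$ to zero. By
\eqref{eq:profile},
\begin{equation}\label{eq:cutoff}
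 \Out(\xi,\xi')\asymp\sum_{m,n}\mu_m\mu_n
 \big(\sG\chi_{\min(m,n)}\xi+\sD\chi_{\min(m,n)}\xi'\big)_{\max(m,n)}
\end{equation}
for all $\xi,\xi'\ge0$. Every nonnegative lower triangular $\sH$ satisfies
$\chi_n\sH\le\sH\chi_n$. So \eqref{eq:resolved} and Lemma~\ref{lem:jump} give
\begin{align*}
 \sG\chi_n(2x+F)+\sD\chi_nw
 &\le(\sG+2\sG\sG_*)\chi_nF+\big(\sD+(2\sG+\sD)\sD_*\big)\chi_n\widetilde w\\
 &=\sG_*\chi_nF+\sD_*\chi_n\widetilde w
 \ \lesssim\ \sG\chi_nF+\sD\chi_n\widetilde w .
\end{align*}
By \eqref{eq:cutoff}, $\Delta\lesssim\Out(F,\widetilde w)$. Finally,
$\widetilde w\lesssim\beta(1+F+\sG F)$ by Lemmas~\ref{lem:jump} and~\ref{lem:exact}.
\end{proof}

\subsection{Feedback through the parameter norm}

It remains to determine $F=f(U+y)$. Suppose now that all of Assumption~\ref{as:main}
holds. Recall $Z=\sC\beta$, and put $\gamma_u=\tr(D^2)h_uf_u\beta_u$. By
$\tr D^2\le16\theta_G^2/M$ and Lemmas~\ref{lem:jump} and~\ref{lem:exact}, the bounds on
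$\Gamma_{\rm stab}$, $\Gamma_{b\to f}$ and $\Gamma_{f\to b}$ give, respectively,
\begin{equation}\label{eq:feedback}
 \sum_{u<T}\gamma_u\lesssim1,\qquad fZ\le\tfrac18,\qquad
 \beta\,\sG_*(f\bar U)\le C_1\beta(1+f\bar U).
\end{equation}
We take the constant $C_1\ge1$ large enough that also $R\le C_1$.

\begin{proposition}[Parameter norm with rounding]\label{prop:norm}
Under Assumption~\ref{as:main}, $U+y\asymp U+Z$.
\end{proposition}
\begin{proof}
The lower bound is \eqref{eq:lower}. For the upper bound, let
$x_t^*=\max_{u\le t}\max(x_u,y_u)$. For $u\le t$ we have $2x_u+F_u\le3x_t^*+\bar U_t$.
Then \eqref{eq:upper}, Lemma~\ref{lem:mass} and $\sD\le\sC$ give
$x_t^*\le\frac14(3x_t^*+\bar U_t)+(\sC w)_t$. With Proposition~\ref{prop:resolve}, this
yields
\begin{equation}\label{eq:norm}
 U+y\le2\bar U+4\,\sC w\le2\bar U+8\,\sC\widetilde w .
\end{equation}

Put $Y=\bar U+32C_1Z$, a nondecreasing sequence. Let $m_t$ be the least $m\ge0$ such
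that $U_u+y_u\le mY_u$ for all $u\le t$. It is finite, because $Y_u=0$ forces
$\tau_u=0$ and hence $v_u=0$. For $v\le u$ we have $F_v\le m_uf_vY_v$. Also
$\sG_*(fZ)\le1/16$ by \eqref{eq:starmass} and \eqref{eq:feedback}. Hence
$\beta_u(\sG_*F)_u\le C_1m_u\beta_u(3+f_u\bar U_u)$, and
\[
 \widetilde w_u\le C_1(1+3m_u)\beta_u+2C_1m_uf_u\beta_uY_u .
\]
Insert this into \eqref{eq:norm} and use $8C_1Z\le Y/4$:
\[
 U_t+y_t\le\Big[\frac94+\frac34m_t+16C_1\sum_{u<t}\gamma_um_u\Big]Y_t .
\]
The bracket is nondecreasing in $t$, so it bounds $m_t$. Rearranging gives
$m_t\le9+64C_1\sum_{u<t}\gamma_um_u$. By induction,
$m_t\le9\prod_{u<t}(1+64C_1\gamma_u)$, which is $\lesssim1$ by \eqref{eq:feedback}.
\end{proof}

\section{Proof of the scaling law}\label{app:proof}

This appendix substitutes the preceding estimates into the two risk formulas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the event of Lemma~\ref{lem:sketch}, which does not depend on the schedules or the
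output weights.

\emph{Exact arithmetic.} In \eqref{eq:risk} we have $\bar A\asymp M^{1-b}$,
$V\asymp G^{-\omega}$ and $N_u^0\asymp G$. The matrices multiplying $V$ and $N_u^0$ are
positive semidefinite. Lemma~\ref{lem:sum} with $r=b/a$ gives
$\tr(GP_mP_nV)\asymp(1+\tau_m+\tau_n)^{-(b-1)/a}$, and the noise terms sum to order
$\Out(1,0)\asymp\widehat V$. Hence $\mathscr R_0\asymp M^{1-b}+\widehat B+\widehat V$.

\emph{Rounding.} Proposition~\ref{prop:norm} gives $F\asymp fU+fZ$. Since
$fZ\le1/8$ and $\sG1\le1/4$, we have $1+F+\sG F\asymp1+fU+\sG(fU)$.
Proposition~\ref{prop:resolve} then gives
\[
 \Delta\asymp\Out\big(fU+fZ,\ \beta+\beta fU+\beta\,\sG(fU)\big).
\]
By Lemma~\ref{lem:exact}, \eqref{eq:DD} and \eqref{eq:profile},
\[
 U_v\asymp\frac{\widehat U_v}{M},\qquad Z_v\asymp\frac1M\sum_{u<v}h_u\beta_u,\qquad
 \big(\sG(fU)\big)_v\asymp\frac1M\sum_{u<v}h_uf_u\widehat U_u
 [1+2(\tau_v-\tau_{u+1})]^{\alpha-2}.
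\]
As $\sigma^2\asymp1$, the terms $fU$, $\beta$ and $\beta fU$ give the first line of
\eqref{eq:Nhat}, and the terms $fZ$ and $\beta\,\sG(fU)$ give the second. Thus
$\Delta\asymp\widehat N$.
\end{proof}

\end{document}
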